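\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,url}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\oh}{{\otimes h}}
\newcommand{\bx}{\boxtimes}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\hrank}{hrank}
\DeclareMathOperator{\hbrank}{hbrank}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{Real versus Complex Decompositions of Hermitian Tensors}
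\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hermitian tensor that can be decomposed with real vectors can also be decomposed with complex ones. We study how many terms this saves. For separable tensors with $m$ modes, the shortest positive decomposition over $\re$ is known to be at most $2^m$ times as long as the shortest one over $\cpx$. We prove that this bound is attained for every $m\ge 2$, by an explicit tensor whose modes have dimension $147$. For fixed $m\ge2$ and $\epsilon>0$, and all large equal dimensions, the ratio is at least $2^m-\epsilon$ on a nonempty open set of $\re$-Hermitian decomposable tensors, and it equals $1$ on another. When coefficients of both signs are allowed, we give tensors of format $[12,6N]$ with Hermitian rank $32N$ whose real Hermitian rank, and even real Hermitian border rank, is at least $(32+\frac1{14})N$. These provide the examples sought by Nie and Yang. The largest ratio for signed decompositions remains open.
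\end{abstract}

\maketitle

\section{Introduction}

Fix positive integers $m$ and $n_1,\ldots,n_m$. A complex tensor $\cH=(\cH_{i_1\ldots i_mj_1\ldots j_m})$, with $1\le i_k,j_k\le n_k$, is {\it Hermitian} if exchanging $(i_1,\ldots,i_m)$ with $(j_1,\ldots,j_m)$ conjugates its entries. We say that $\cH$ has $m$ {\it modes} and {\it format} $[n_1,\ldots,n_m]$. For vectors $u^j\in\cpx^{n_j}$, write
\[
[u^1,\ldots,u^m]_\oh := u^1\otimes\cdots\otimes u^m\otimes\overline{u^1}\otimes\cdots\otimes\overline{u^m}.
\]
By a result of Ni \cite{Ni19}, each Hermitian tensor has a {\it Hermitian decomposition}
\begin{equation}\label{eq:HD}
\cH={\sum}_{i=1}^r\lambda_i\,[u_i^1,\ldots,u_i^m]_\oh,\qquad \lambda_i\in\re .
\end{equation}
The least possible $r$ is the {\it Hermitian rank} $\hrank(\cH)$. The tensors for which all $u_i^j$ can be taken real are called {\it $\re$-Hermitian decomposable}. They form a real vector space $\re_D^{[n_1,\ldots,n_m]}$, which was characterized by Nie and Yang \cite{NY}. For such a tensor, the least $r$ achievable with real vectors is denoted by $\hrank_\re(\cH)$. The {\it real Hermitian border rank} $\hbrank_\re(\cH)$ is the least $r$ such that $\cH$ is a limit of tensors with $\hrank_\re\le r$.

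The decomposition \eqref{eq:HD} is {\it positive} if all $\lambda_i>0$, and $\cH$ is {\it separable} if it has a positive decomposition. The {\it length} $\ell_\cpx(\cH)$ is the least number of terms in a positive decomposition. The {\it real length} $\ell_\re(\cH)$ is defined in the same way with real vectors. In quantum information, the length is the number of pure product states that have to be mixed to prepare an unentangled state. For $m=2$ it is also the entanglement breaking rank of a channel \cite{KLPR}. Lengths are studied in \cite{CD13,CD16,DTT,HK,Loc}, and methods for computing positive decompositions are given in \cite{DNY}.

A tensor with real entries may be separable without having any real decomposition \cite{CFR}. Inside $\re_D^{[n_1,\ldots,n_m]}$ this cannot happen \cite[Lemma~6.2]{NY}, and the choice of field affects only the number of terms. Chen and {\DJ}okovi\'c \cite[Proposition~13]{CD13} proved that every separable $\cH\in\re_D^{[n_1,\ldots,n_m]}$ satisfies
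\begin{equation}\label{eq:CD}
\ell_\cpx(\cH)\ \le\ \ell_\re(\cH)\ \le\ 2^m\,\ell_\cpx(\cH).
\end{equation}
In the cases settled so far, complex vectors save nothing. For $m=1$ this is the spectral theorem. In format $[2,n]$, both lengths equal the rank of the flattening matrix \cite[Theorem~14]{CD13}. For signed decompositions, $\hrank_\re(\cH)=\hrank(\cH)$ whenever $\hrank(\cH)\le3$ \cite[Proposition~3.7]{NY}. Nie and Yang expected that the two ranks can differ, but had no example. In \cite[Problem~7.2]{NY} they asked when the ranks differ, and whether they agree on an open set. We know of no earlier example in which either the two ranks or the two lengths differ.

The question resembles Comon's conjecture on the rank and symmetric rank of symmetric tensors. For counterexamples to that conjecture, see \cite{Li,Lov,WS} and the references there. The short decompositions in those works use unrestricted rank-$1$ terms. They are not required to have the conjugate pairing of \eqref{eq:HD}, or positive coefficients.

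\medskip\noindent
{\bf Contributions}\,
Our main result is that the factor $2^m$ in \eqref{eq:CD} is optimal and is attained. For every $m\ge2$, we construct a separable tensor $\cH\in\re_D^{[147,\ldots,147]}$ with
\[
\ell_\cpx(\cH)=64^m,\qquad \ell_\re(\cH)=128^m .
\]
The saving from complex vectors is therefore exponential in the number of modes, with the dimension of each mode fixed. This is Theorem~\ref{thm:main} in Section~\ref{sc:sharp}. The tools for it are prepared in Section~\ref{sc:pos}.

The gap is not confined to special tensors. For fixed $m\ge2$ and $\epsilon>0$, and all large $n$, we find a nonempty open subset of $\re_D^{[n,\ldots,n]}$ on which $\ell_\re\ge(2^m-\epsilon)\ell_\cpx$. We also find one on which $\ell_\re=\ell_\cpx$. See Section~\ref{sc:open}.

Negative coefficients do not remove the difference between the fields. For every $N\ge1$, we give an explicit $\cF_N\in\re_D^{[12,6N]}$ with
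\[
\hrank(\cF_N)=32N,\qquad \hrank_\re(\cF_N)\ge\hbrank_\re(\cF_N)\ge\big(32+\tfrac1{14}\big)N .
\]
This confirms the expectation of Nie and Yang, with a gap that grows linearly in the dimension. It is proved in Section~\ref{sc:rank}. For Hermitian ranks we do not obtain the optimal ratio, and we do not settle the question about open sets. These problems are stated in Section~\ref{sc:con}.

\medskip\noindent
{\bf Notation}\,
We follow \cite{NY}. The space of real symmetric $n$-by-$n$ matrices is $\cS^n$, the Kronecker product is $\bx$, and $\|\cdot\|_2$ is the spectral norm. The {\it Hermitian flattening} $\fm$ is the linear bijection onto Hermitian matrices determined by
\[
\fm([u^1,\ldots,u^m]_\oh)=zz^*,\qquad z=u^1\bx\cdots\bx u^m .
\]
We call $z$ the {\it product vector} of the term. The map $\fm$ identifies $\re_D^{[n_1,\ldots,n_m]}$ with $\cS^{n_1}\bx\cdots\bx\cS^{n_m}$, the span of the Kronecker products of real symmetric matrices. When the space of a mode is itself written as a Kronecker product, its factors are called {\it registers}. We reorder registers freely when displaying a flattening matrix, which only permutes rows and columns simultaneously. Terms in a decomposition are nonzero, and positive coefficients are absorbed into the vectors.

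\section{Positive decompositions and rigid sets}
\label{sc:pos}

This section shows how to restrict the vectors that can occur in a positive decomposition. We begin with three known facts. The first is the argument of \cite[Proposition~13]{CD13}, and the second underlies the range criterion \cite{Hor}.

\begin{lemma}\label{lm:basic}
\begin{enumerate}
\item[(i)] Every $\cH\in\re_D^{[n_1,\ldots,n_m]}$ satisfies $\hrank_\re(\cH)\le2^m\hrank(\cH)$. If $\cH$ is separable, then \eqref{eq:CD} holds.
\item[(ii)] The product vectors of any positive decomposition of $\cH$ span the range of $\fm(\cH)$.
\item[(iii)] For $\F=\re$ or $\cpx$, the separable tensors with $\ell_\F\le r$ form a closed set.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply the real linear map $X\mapsto\Real(X)$ on Hermitian matrices in each of the $m$ modes. This fixes $\fm(\cH)$. For $u=p+\sqrt{-1}\,q$ with $p,q$ real, it sends $uu^*$ to $pp^T+qq^T$. Each term of \eqref{eq:HD} thus becomes at most $2^m$ real terms of the same sign.

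(ii) The kernel of $\sum_iz_iz_i^*$ is the orthogonal complement of the span of the $z_i$.

(iii) The sum $\sum_i\|z_i\|^2$ is the trace of the flattening. Along a convergent sequence of tensors the $z_i$ are therefore bounded, and they converge on a subsequence. A limit of product vectors over $\F$ is a product vector over $\F$ or is zero.
\end{proof}

\subsection{Rigid sets}

A range that contains few product vectors leaves little freedom for positive decompositions. This idea is used, for instance, by Ha and Kye \cite{HK} to construct states with unique decompositions. We need a version that constrains two registers and leaves the others free.

\begin{definition}
A finite set $A\subset\re^k$ of nonzero, pairwise nonparallel vectors is {\em rigid} if every rank-$1$ matrix in the complex span of $\{aa^T:a\in A\}$ is a multiple of $aa^T$ for some $a\in A$.
\end{definition}

Let $Z_d:=\{-1,1\}^d$, and for $x\in Z_d$ put $a(x):=(1,x_1,\ldots,x_d)^T$. For $1\le w\le k$, let $Y_{k,w}$ be the set of vectors in $\{0,1\}^k$ with exactly $w$ ones.

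\begin{lemma}\label{lm:rigid}
The sets $\{a(x):x\in Z_d\}$ and $Y_{k,w}$ are rigid.
\end{lemma}
\begin{proof}
A rank-$1$ matrix in either span is symmetric, so it equals $bb^T$ for a complex vector $b\ne0$. In the first span, all matrices have constant diagonal. Hence $b_i^2=b_0^2$ for all $i$, and $b=b_0\,a(x)$ for some $x\in Z_d$.

In the second span, each row sum is $w$ times the diagonal entry of that row. With $\sigma:=\sum_ib_i$, this reads $b_i(\sigma-wb_i)=0$. So all nonzero entries of $b$ equal $\sigma/w$. They add up to $\sigma\ne0$, so there are exactly $w$ of them.
\end{proof}

Fix a rigid set $A\subset\re^k$ and two registers of dimension $k$ that lie in different modes. A term $[u^1,\ldots,u^m]_\oh$ is {\it labelled} by $a\in A$ if its vectors in these two modes both have $a$ as a Kronecker factor in the chosen register.

\begin{lemma}\label{lm:label}
Suppose $\cH$ has a positive decomposition in which every term is labelled by an element of $A$. Then the same is true of every positive decomposition of $\cH$.
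\end{lemma}
\begin{proof}
Take a vector in the range of $\fm(\cH)$ and fix its indices in all but the two chosen registers. The result is a $k$-by-$k$ matrix. By the hypothesis and Lemma~\ref{lm:basic}(ii), this matrix lies in $W:=\operatorname{span}_\cpx\{aa^T:a\in A\}$.

Now take a term of any positive decomposition. Write its vectors in the two modes as $\sum_\alpha e_\alpha\bx b_\alpha$ and $\sum_\beta c_\beta\bx e_\beta$, where $b_\alpha,c_\beta\in\cpx^k$ belong to the chosen registers and $e_\alpha,e_\beta$ are standard unit vectors. Its product vector lies in the range of $\fm(\cH)$. Fixing a nonzero coordinate in each of the other modes, we get $b_\alpha c_\beta^T\in W$ for all $\alpha,\beta$. By rigidity, any nonzero $b_\alpha$ and $c_\beta$ are multiples of a common $a\in A$. Varying $\alpha$ and $\beta$ one at a time shows that $a$ is the same for all such pairs.
\end{proof}

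\subsection{Linear relations on the cube}

For $x\in Z_d$, define
\[
\chi(x):=x_1x_2\cdots x_d,\qquad P_x:=\big(a(x)a(x)^T\big)\bx\big(a(x)a(x)^T\big).
\]
The monomials $x^S:=\prod_{i\in S}x_i$, for $S\subseteq\{1,\ldots,d\}$, form an orthogonal basis for the functions on $Z_d$. The degree of a function refers to its expansion in this basis. The next lemma is the usual duality between low and high degrees on the cube.

\begin{lemma}\label{lm:cube}
Let $0\le t<d$. A function $c:Z_d\to\cpx$ satisfies $\sum_xc(x)x^S=0$ for all $|S|\le t$ if and only if $c=\chi f$ with $\deg f\le d-t-1$. In particular, for $d\ge5$ and matrices $M_x$ of a common size,
\[
{\sum}_{x\in Z_d}M_x\bx P_x=0
\]
if and only if $M_x=\chi(x)B(x)$, where the entries of $B$ have degree at most $d-5$.
\end{lemma}
\begin{proof}
The condition on $c$ says that only monomials with $|S|>t$ occur in it. Multiplication by $\chi$ replaces each set $S$ by its complement. For the last assertion, note that the entries of $P_x$ are exactly the monomials with $|S|\le4$.
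\end{proof}

\section{The sharp bound for real lengths}
\label{sc:sharp}

The real and imaginary parts of a complex vector $u$ in general span a real plane. The matrix $\Imag(uu^*)$ is skew-symmetric, $\Real(uu^*)$ is symmetric, and both are supported on this plane. We attach a plane to each point of $Z_6$ so that, after multiplication by the $P_x$, the skew-symmetric matrices satisfy a linear relation while the symmetric ones satisfy none.

\subsection{A family of planes}

For $i=0,1,\ldots,6$, let $g_i:=(1,i,i^2)^T$. Any three of these vectors span $\re^3$. Let $G$ be the $3$-by-$7$ matrix with columns $g_0,\ldots,g_6$, and for $x\in Z_6$ put
\[
g(x):=Ga(x)=g_0+x_1g_1+\cdots+x_6g_6 .
\]
Write $g(x)=(\alpha,\beta,\gamma)^T$. The integer $\alpha$ is odd, so we can define
\[
p_x:=(-\beta,\alpha,0)^T,\qquad q_x:=\chi(x)\,(-\gamma/\alpha,0,1)^T,\qquad u_x:=p_x+\sqrt{-1}\,q_x .
\]
The cross product of $p_x$ and $q_x$ is $p_x\times q_x=\chi(x)g(x)\ne0$. Hence $u_x^Tg(x)=0$, and the matrix
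\[
R_x:=\Real(u_xu_x^*)=p_xp_x^T+q_xq_x^T
\]
has rank $2$ and belongs to the space
\[
\cS_x:=\{M\in\cS^3:\ Mg(x)=0\}.
\]

\begin{lemma}\label{lm:planes}
\begin{enumerate}
\item[(i)] $\sum_{x\in Z_6}(u_xu_x^*)\bx P_x=\sum_{x\in Z_6}R_x\bx P_x$.
\item[(ii)] The linear map $L:(M_x)_{x\in Z_6}\mapsto\sum_xM_x\bx P_x$ is injective on $\bigoplus_{x\in Z_6}\cS_x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\Imag(u_xu_x^*)=q_xp_x^T-p_xq_x^T$. Its diagonal is zero, and its other entries are, up to fixed signs, the coordinates of $p_x\times q_x=\chi(x)g(x)$. Since $g$ has degree $1$, Lemma~\ref{lm:cube} gives $\sum_x\Imag(u_xu_x^*)\bx P_x=0$.

(ii) Suppose $(M_x)$ is in the kernel, and put $x_0:=1$. By Lemma~\ref{lm:cube},
\[
M_x=\chi(x)\,{\sum}_{i=0}^6x_iB_i
\]
for some $B_0,\ldots,B_6\in\cS^3$. The condition $M_xg(x)=0$ becomes $\sum_{i,j}x_ix_jB_ig_j=0$ on $Z_6$. The products $x_ix_j$ with $0\le i<j\le6$ are distinct nonconstant monomials, while $x_i^2=1$. Therefore
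\[
B_ig_j=-B_jg_i\qquad(i\ne j).
\]
For distinct $i,j,k$, let $b_{ijk}:=g_k^TB_ig_j$. This array is skew-symmetric in its first two indices and symmetric in its last two. Such an array vanishes, by the classical computation
\[
b_{ijk}=-b_{jik}=-b_{jki}=b_{kji}=b_{kij}=-b_{ikj}=-b_{ijk}.
\]
So for $i\ne j$, the vector $B_ig_j$ is orthogonal to the five vectors $g_k$ with $k\notin\{i,j\}$, and hence $B_ig_j=0$. The vectors $g_j$ with $j\ne i$ span $\re^3$, so $B_i=0$.
\end{proof}

\subsection{Extremal tensors}

Let $m\ge2$. We arrange $m$ copies of the matrix in Lemma~\ref{lm:planes}(i) around a cycle, so that each mode receives one of the complex vectors $u_x$. For use in Section~\ref{sc:open}, every mode is given one further register. Let $Y\subset\re^k$ be a nonempty set such that
\begin{equation}\label{eq:Y}
\text{$Y$ is rigid and the matrices $(yy^T)^{\bx m}$, $y\in Y$, are linearly independent.}
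\end{equation}
The simplest choice is $k=1$ and $Y=\{1\}$. For $\mathbf{x}=(x^1,\ldots,x^m)\in(Z_6)^m$ and $y\in Y$, put $x^0:=x^m$ and
\[
z^j(\mathbf{x},y):=u_{x^j}\bx a(x^j)\bx a(x^{j-1})\bx y\ \in\ \cpx^{147k},\qquad j=1,\ldots,m.
\]
Define the separable tensor
\begin{equation}\label{eq:HY}
\cH_Y:=\sum_{\mathbf{x}\in(Z_6)^m}\ \sum_{y\in Y}\ [z^1(\mathbf{x},y),\ldots,z^m(\mathbf{x},y)]_\oh .
\end{equation}

\begin{prop}\label{pr:HY}
If $m\ge2$ and $Y$ satisfies \eqref{eq:Y}, then $\cH_Y\in\re_D^{[147k,\ldots,147k]}$ and
\[
\ell_\cpx(\cH_Y)=64^m|Y|,\qquad \ell_\re(\cH_Y)=128^m|Y| .
\]
\end{prop}
\begin{proof}
Modes are numbered cyclically. For each $j$, group the first two registers of mode $j$ with the third register of mode $j+1$. These are the registers that depend on $x^j$. The sum \eqref{eq:HY} then factors, and Lemma~\ref{lm:planes}(i) gives
\begin{equation}\label{eq:flatHY}
\begin{aligned}
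\fm(\cH_Y)&=\Big({\sum}_x(u_xu_x^*)\bx P_x\Big)^{\bx m}\bx{\sum}_y(yy^T)^{\bx m}\\
&=\Big({\sum}_xR_x\bx P_x\Big)^{\bx m}\bx{\sum}_y(yy^T)^{\bx m}.
\end{aligned}
\end{equation}
The last expression is a sum of Kronecker products with a real symmetric matrix in every register. Thus $\cH_Y$ is $\re$-Hermitian decomposable.

Consider any positive decomposition of $\cH_Y$ with real vectors. For each $j$, apply Lemma~\ref{lm:label} to the second register of mode $j$ and the third register of mode $j+1$. Apply it also to the fourth registers of these two modes. It follows that each term has a label $(\mathbf{x},y)$ such that its vector in mode $j$ is
\[
v^j\bx a(x^j)\bx a(x^{j-1})\bx y,\qquad 0\ne v^j\in\re^3 .
\]
Next, apply the linear functional $v\bx b\mapsto v^TGb$ to the first two registers of mode $j$. Because $u_x^Tg(x)=0$, this annihilates all product vectors of \eqref{eq:HY}. By Lemma~\ref{lm:basic}(ii), it annihilates the product vector of our term as well. So $(v^j)^Tg(x^j)=0$, that is, $v^j(v^j)^T\in\cS_{x^j}$.

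Let $M_{\mathbf{x},y}$ be the sum of the matrices $\big(v^1(v^1)^T\big)\bx\cdots\bx\big(v^m(v^m)^T\big)$ over all terms with label $(\mathbf{x},y)$. Then $M_{\mathbf{x},y}\in\cS_{x^1}\bx\cdots\bx\cS_{x^m}$. For fixed $y$, the family $M_y:=(M_{\mathbf{x},y})_{\mathbf{x}}$ is an element of $\big(\bigoplus_x\cS_x\big)^{\otimes m}$, and
\[
\fm(\cH_Y)={\sum}_y\,L^{\otimes m}(M_y)\bx(yy^T)^{\bx m}.
\]
Compare this with \eqref{eq:flatHY}. By \eqref{eq:Y}, we have $L^{\otimes m}(M_y)=L^{\otimes m}(R^{\otimes m})$ for each $y$, where $R:=(R_x)_x$. A tensor power of an injective linear map is injective, so Lemma~\ref{lm:planes}(ii) yields
\[
M_{\mathbf{x},y}=R_{x^1}\bx\cdots\bx R_{x^m}\qquad\text{for all }\mathbf{x},y .
\]
This matrix has rank $2^m$. Hence each of the $64^m|Y|$ labels is carried by at least $2^m$ terms. Together with \eqref{eq:HY} and \eqref{eq:CD}, we obtain
\[
\ell_\re(\cH_Y)\ \ge\ 2^m\cdot64^m|Y|\ \ge\ 2^m\ell_\cpx(\cH_Y)\ \ge\ \ell_\re(\cH_Y),
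\]
so equality holds throughout.
\end{proof}

\begin{theorem}\label{thm:main}
For every $m\ge2$, there is a separable tensor $\cH\in\re_D^{[147,\ldots,147]}$ with $m$ modes and rational entries such that
\[
\ell_\cpx(\cH)=64^m,\qquad\ell_\re(\cH)=128^m .
\]
Consequently, the maximum of $\ell_\re/\ell_\cpx$ over all nonzero separable $\re$-Hermitian decomposable tensors with $m\ge2$ modes is exactly $2^m$.
\end{theorem}
\begin{proof}
Take $Y=\{1\}$ in Proposition~\ref{pr:HY}. The entries are rational by \eqref{eq:flatHY}. The upper bound for the ratio is \eqref{eq:CD}.
\end{proof}

For these tensors, the real length is far from multiplicative. Given $\cH$, let $\widehat{\cH}$ be the tensor with flattening $\fm(\cH)\bx I_2^{\bx m}$, where one new register of dimension $2$ is added to each mode. The added factor $I_2^{\bx m}$ has real length $2^m$.

\begin{corollary}
The tensor in Theorem~\ref{thm:main} satisfies $\ell_\re(\widehat{\cH})=\ell_\re(\cH)$.
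\end{corollary}
\begin{proof}
Restricting each new register to its first coordinate gives $\ell_\re(\widehat{\cH})\ge\ell_\re(\cH)$. Let $J:=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. The standard real representation $X\mapsto\Real(X)\bx I_2+\Imag(X)\bx J$ sends each nonzero $uu^*$ to a real positive semidefinite matrix of rank $2$. Applied in every mode, it sends $\fm(\cH)$ to $\fm(\widehat{\cH})$. Hence $\ell_\re(\widehat{\cH})\le2^m\ell_\cpx(\cH)=\ell_\re(\cH)$.
\end{proof}

\section{Lengths on open sets}
\label{sc:open}

The tensors $\cH_Y$ have singular flattenings, so they lie on the boundary of the separable cone. This section moves the gap into the interior. Throughout, $m\ge2$ is fixed, $V_n:=\re_D^{[n,\ldots,n]}$ has $m$ modes, and
\[
s_n:=n\binom{n+1}{2}^{m-1}.
\]

\begin{lemma}\label{lm:cone}
There is a nonempty open cone $C_n\subset V_n$ of separable tensors on which $\ell_\re\le s_n$.
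\end{lemma}
\begin{proof}
The space $\cS^n$ has a basis of matrices of the form $vv^T$. Their Kronecker products give a basis $Q_1,\ldots,Q_K$ of $(\cS^n)^{\bx(m-1)}$, with $K=\binom{n+1}{2}^{m-1}$. The map $(X_1,\ldots,X_K)\mapsto\fm^{-1}(\sum_iX_i\bx Q_i)$ is a linear isomorphism from $(\cS^n)^K$ onto $V_n$. Let $C_n$ be the image of the tuples of positive definite matrices. The spectral decompositions of the $X_i$ give $\ell_\re\le nK$ on $C_n$.
\end{proof}

The number $s_n$ has order $n^{2m-1}$, whereas Proposition~\ref{pr:HY} can produce lengths of order $n^{2m}$. Indeed, for $k\ge2m$ the set $Y_{k,2m}$ satisfies \eqref{eq:Y}. It is rigid by Lemma~\ref{lm:rigid}. Moreover, for distinct $i_1,\ldots,i_{2m}$, the entry $y_{i_1}\cdots y_{i_{2m}}$ of $(yy^T)^{\bx m}$ is nonzero exactly when $y$ has support $\{i_1,\ldots,i_{2m}\}$. This gives the linear independence.

\begin{theorem}\label{thm:open}
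Fix $m\ge2$ and $\epsilon>0$. For all sufficiently large $n$, the space $\re_D^{[n,\ldots,n]}$ with $m$ modes has nonempty open subsets $T_1$ and $T_2$, consisting of separable tensors, such that
\begin{enumerate}
\item[(i)] $\ell_\re(\cH)\ge(2^m-\epsilon)\,\ell_\cpx(\cH)$ for all $\cH\in T_1$;
\item[(ii)] $\ell_\re(\cH)=\ell_\cpx(\cH)=\binom{n}{2m}$ for all $\cH\in T_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $k:=\lfloor n/147\rfloor$, $Y:=Y_{k,2m}$ and $r:=64^m\binom{k}{2m}$. Regard $\cH_Y$ as an element of $V_n$ by adding zero entries. This changes neither length, since the added coordinates can be deleted from any decomposition. Put
\[
T_1:=(\cH_Y+C_n)\setminus\{\cH:\ \ell_\re(\cH)\le2^mr-1\}.
\]
The set being removed is closed by Lemma~\ref{lm:basic}(iii), and it does not contain $\cH_Y$ by Proposition~\ref{pr:HY}. The cone $C_n$ has elements arbitrarily close to $0$, so $T_1$ is open and nonempty. On $T_1$ we have $\ell_\re\ge2^mr$ and $\ell_\cpx\le r+s_n$. Since $s_n/r\to0$ as $n\to\infty$, the assertion follows.

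(ii) Let $r:=\binom{n}{2m}$, and take $n$ so large that $r\ge s_n$. Consider
\[
\cG:={\sum}_{y\in Y_{n,2m}}[y,\ldots,y]_\oh .
\]
By Lemma~\ref{lm:label}, every term of a positive decomposition of $\cG$ is a multiple of some $[y,\ldots,y]_\oh$. These tensors are linearly independent, so $\ell_\cpx(\cG)=r$. Hence $\cG$ belongs to the open set $O:=V_n\setminus\{\cH:\ell_\cpx(\cH)\le r-1\}$.

Let $\Phi:(\re^n)^{mr}\to V_n$ be the polynomial map $(v_i^j)\mapsto\sum_{i=1}^r[v_i^1,\ldots,v_i^m]_\oh$. Its image contains $C_n$. By Sard's theorem, its differential is surjective at some point. As $\Phi$ is polynomial, the differential is then surjective on a dense set, and in particular at some point of the nonempty open set $\Phi^{-1}(O)$. So the image of $\Phi$ contains a nonempty open set $T_2\subseteq O$. On $T_2$ we have $r\le\ell_\cpx\le\ell_\re\le r$.
\end{proof}

\section{Real and complex Hermitian ranks}
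\label{sc:rank}

We now allow coefficients of both signs. Lemma~\ref{lm:label} does not apply to such decompositions. We get around this with a tensor whose complex length equals the rank of its flattening. A short real decomposition of it has few negative terms, and these can be projected away.

In this section the cube is $Z_5$, so $a(x)\in\re^6$. The matrices
\[
A_1:=\begin{pmatrix}\frac14&0\\0&4\end{pmatrix},\qquad
A_2:=\begin{pmatrix}4&0\\0&\frac14\end{pmatrix},\qquad
A_3:=\frac18\begin{pmatrix}17&-15\\-15&17\end{pmatrix}
\]
are positive definite with determinant $1$. For $x\in Z_5$ and $i\in\{1,2,3\}$, set $A(x):=A_i$ if $x_i$ is the only negative one among $x_1,x_2,x_3,x_4$. Thus each $A_i$ occurs at two points, and $\chi$ has opposite signs at them. At the remaining $26$ points, set $A(x):=I_2$. With $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, the Hermitian matrix $A(x)+\sqrt{-1}\,\chi(x)J$ has determinant $0$ and positive trace. So there is $f_x\in\cpx^2$ with
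\begin{equation}\label{eq:fx}
f_xf_x^*=A(x)+\sqrt{-1}\,\chi(x)J .
\end{equation}
For $N\ge1$, let $e_1,\ldots,e_N$ be the standard basis of $\re^N$ and define
\begin{equation}\label{eq:FN}
\cF_N:=\sum_{x\in Z_5}\ \sum_{i=1}^N\ [\,f_x\bx a(x),\ a(x)\bx e_i\,]_\oh .
\end{equation}
Lemma~\ref{lm:cube} gives $\sum_x\chi(x)P_x=0$. Therefore
\begin{equation}\label{eq:flatF}
\fm(\cF_N)={\sum}_{x\in Z_5}A(x)\bx P_x\bx I_N ,
\end{equation}
and $\cF_N\in\re_D^{[12,6N]}$.

\begin{lemma}\label{lm:flat}
The matrix $\fm(\cF_N)$ is positive semidefinite of rank $32N$.
\end{lemma}
\begin{proof}
By \eqref{eq:FN}, it suffices to show that the $32$ vectors $f_x\bx a(x)\bx a(x)$ are linearly independent. Suppose $\sum_xc(x)\,f_x\bx a(x)\bx a(x)=0$ with $c(x)\in\cpx$. Lemma~\ref{lm:cube}, with $t=2$, gives $c(x)(f_x)_i=\chi(x)h_i(x)$ for $i=1,2$, where $\deg h_i\le2$. The product $h_2\overline{h_1}$ has degree at most $4$, so
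\[
0={\sum}_x\chi(x)\,h_2(x)\overline{h_1(x)}={\sum}_x\chi(x)\,|c(x)|^2\,(f_xf_x^*)_{21}.
\]
By \eqref{eq:fx}, the imaginary part of the right side is $\sum_x|c(x)|^2$. Hence $c=0$.
\end{proof}

\begin{lemma}\label{lm:58}
For every $N\ge1$, we have $\ell_\re(\cF_N)\ge58N$.
\end{lemma}
\begin{proof}
Take a positive decomposition with real vectors. By Lemma~\ref{lm:label}, each term has the form $[v\bx a(x),\,a(x)\bx w]_\oh$ with $x\in Z_5$, $v\in\re^2$ and $w\in\re^N$. Let $M_x\succeq0$ be the sum of $(vv^T)\bx(ww^T)$ over the terms with label $x$. The number of terms is at least $\sum_x\rank M_x$. By \eqref{eq:flatF} and Lemma~\ref{lm:cube},
\[
M_x=A(x)\bx I_N+\chi(x)B
\]
for a constant matrix $B\in\cS^2\bx\cS^N$. Such a matrix has the form
\[
B=\begin{pmatrix}B_1&B_3\\B_3&B_2\end{pmatrix},\qquad B_1,B_2,B_3\in\cS^N .
\]
The equality of the two off-diagonal blocks is where we use that the vectors are real.

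For $i=1,2,3$, both matrices $A_i\bx I_N\pm B$ occur among the $M_x$, so both are positive semidefinite. Multiply them by $v^T\bx I_N$ on the left and by $v\bx I_N$ on the right, with $v=(1,0)^T$, $(0,1)^T$, $(1,1)^T$ for $i=1,2,3$ respectively. We get
\[
\|B_1\|_2\le\tfrac14,\qquad\|B_2\|_2\le\tfrac14,\qquad\|B_1+B_2+2B_3\|_2\le\tfrac12 .
\]
Hence $\|B_3\|_2\le\frac12$ and $\|B\|_2\le\frac34$. At each of the $26$ points with $A(x)=I_2$, the matrix $M_x=I_{2N}\pm B$ therefore has rank $2N$. At the two points with $A(x)=A_i$, the matrices $M_x$ add up to $2A_i\bx I_N$, so their ranks add up to at least $2N$. In total, $\sum_x\rank M_x\ge(26+3)\cdot2N=58N$.
\end{proof}

\begin{theorem}\label{thm:rank}
For every $N\ge1$, the tensor $\cF_N\in\re_D^{[12,6N]}$ satisfies
\[
\hrank(\cF_N)=32N,\qquad \hrank_\re(\cF_N)\ \ge\ \hbrank_\re(\cF_N)\ \ge\ \big(32+\tfrac1{14}\big)N .
\]
\end{theorem}
\begin{proof}
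The Hermitian rank is at least the rank of the flattening. So $\hrank(\cF_N)=32N$ by \eqref{eq:FN} and Lemma~\ref{lm:flat}.

Let $r:=\hbrank_\re(\cF_N)$, and choose $\cH_\nu\to\cF_N$ with $\hrank_\re(\cH_\nu)\le r$. After passing to a subsequence, each $\cH_\nu$ has a real decomposition with $r_+$ positive and $r_-$ negative coefficients, where $r_+$ and $r_-$ are fixed and $r_++r_-\le r$. The matrix $\fm(\cH_\nu)$ has at most $r_+$ positive eigenvalues. For large $\nu$ it has at least $32N$ of them, by Lemma~\ref{lm:flat}. Thus $r_+\ge32N$, and we are done if $r_-\ge N/14$.

Suppose $r_-<N/14$, and put $N':=N-6r_->4N/7$. In each negative term of $\cH_\nu$, the vector of the second mode lies in $\re^6\bx\re^N$, so it consists of six blocks in $\re^N$. Choose $U_\nu\in\re^{N'\times N}$ with orthonormal rows that annihilates all these $6r_-$ blocks. Apply the congruent transformation by $I_6\bx U_\nu$ in the second mode. It removes all negative terms, and so sends $\cH_\nu$ to a separable tensor $\cH_\nu'$ with $\ell_\re(\cH_\nu')\le r_+$. Since $U_\nu U_\nu^T=I_{N'}$, it sends $\cF_N$ to $\cF_{N'}$. It does not increase the spectral norm of a flattening, so $\cH_\nu'\to\cF_{N'}$. Lemmas~\ref{lm:basic}(iii) and~\ref{lm:58} now give
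\[
r\ \ge\ r_+\ \ge\ \ell_\re(\cF_{N'})\ \ge\ 58N'\ >\ \tfrac{232}{7}N\ >\ 33N . \qedhere
\]
\end{proof}

For instance, $\cF_1\in\re_D^{[12,6]}$ has Hermitian rank $32$, but it is not even a limit of real combinations of $32$ real rank-$1$ Hermitian tensors.

\begin{corollary}
For every fixed $m\ge2$, the difference $\hrank_\re-\hrank$ is unbounded on $\re$-Hermitian decomposable tensors with $m$ modes, as the dimensions vary.
\end{corollary}
\begin{proof}
Append $m-2$ modes to $\cF_N$, with the vector $(1,0)^T$ in each new mode of every term. A decomposition of $\cF_N$ extends to the new tensor. A decomposition of the new tensor restricts to one of $\cF_N$ by taking first coordinates in the new modes. So both ranks are unchanged.
\end{proof}

\section{Conclusions and future work}
\label{sc:con}

For positive decompositions with $m\ge2$ modes, the largest possible cost of using only real vectors is exactly the factor $2^m$. In large equal dimensions, nearly all of this cost occurs on an open set. For signed decompositions we have shown that the real rank can be larger, but the ratio we prove is far from the upper bound in Lemma~\ref{lm:basic}(i).

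\begin{problem}
For $m\ge2$ modes, the supremum of $\hrank_\re/\hrank$ lies between $33/32$ and $2^m$. What is its value? Does it grow exponentially with $m$?
\end{problem}

Theorem~\ref{thm:open} answers the analogue for lengths, in large equal dimensions, of the second question in \cite[Problem~7.2]{NY}. Its proof depends on positivity, and the question for Hermitian ranks remains open in general. The opposite behavior is also of interest.

\begin{problem}
Is there a format in which $\hrank_\re>\hrank$ on a nonempty open subset of $\re_D^{[n_1,\ldots,n_m]}$?
\end{problem}

We have not tried to minimize dimensions. The two lengths always agree in format $[2,n]$ by \cite{CD13}, and they can differ in format $[12,6]$ by Lemma~\ref{lm:58}.

\begin{problem}
In which formats does $\ell_\re(\cH)=\ell_\cpx(\cH)$ hold for every separable $\re$-Hermitian decomposable tensor $\cH$? Does it hold in format $[3,3]$?
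\end{problem}

\end{document}
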